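# Limit theorems in three-class ROC analysis: a short common proof for the empirical likelihood pivots

Claude

*Autonomous unpublished manuscript*

## Summary

To, Adimari and Chiogna (2023) base interval estimation for three-class diagnostic tests on a $\chi^2_3$ limit for an empirical likelihood ratio, and on three companion limit laws. We give short, self-contained proofs of all four. The three laws for the true class fractions become a single statement with a single proof. Each sample supplies one normal variable, and estimating a threshold moves that variable from its own square into the square of the middle class. Estimated thresholds are handled by a one-line variance inequality, which also yields the law for the volume under the ROC surface. Beyond elementary facts on stochastic convergence, we use only the central limit theorem for bounded, independent and identically distributed variables. The smoothness assumptions are weaker than the original ones, and all scale constants are explicit.

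*Key words:* Diagnostic test; Empirical likelihood; Sample quantile; VUS; Wilks' theorem.

## 1. Introduction

A confidence region based on the empirical likelihood (EL; Owen, 2001) is calibrated by the limit law of a log-likelihood ratio. In regular problems this law is $\chi^2$. When nuisance parameters are replaced by estimates, weighted sums of $\chi^2$ variables appear instead (Hjort *and others*, 2009). The general theory takes the asymptotic normality of the plug-in estimating function as a hypothesis, and checking it is often the main work in an application.

Here the application is receiver operating characteristic (ROC) analysis with three ordered classes (Nakas and Yiannoutsos, 2004). Write $Y_1,Y_2,Y_3$ for independent test results from the three classes, and $F_1,F_2,F_3$ for their distribution functions. Thresholds $t_{10}<t_{20}$ determine the true class fractions (TCFs)

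$$
\theta_{10}=F_1(t_{10}),\qquad \theta_{20}=F_2(t_{20})-F_2(t_{10}),\qquad \theta_{30}=1-F_3(t_{20}).
$$

Overall accuracy is measured by the volume under the ROC surface (VUS), $\gamma_0=\Pr(Y_1<Y_2<Y_3)$.

For the TCFs, To *and others* (2023) obtain a $\chi^2_3$ limit when both thresholds are known (their Theorem 2.1). They obtain a scaled $\chi^2_1$ limit when both are estimated (Theorem 2.2), and a weighted sum when only the first is estimated (Theorem 2.4). The closest predecessor is the scaled $\chi^2$ limit of Dong and Tian (2015) for the middle fraction. The difficulty in such results is that an empirical distribution function is evaluated at sample quantiles. Established tools for this are the representation of Bahadur (1966), approximations of the whole ROC process (Hsieh and Turnbull, 1996), and the results of Guilbaud (1980), which appear in the bibliography of To *and others*.

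For the VUS, scaled $\chi^2_1$ limits are given by Wan (2012) and, for a different pivot, by To *and others* (2023, Theorem 2.3). The estimator is a three-sample U-statistic, and its normality is customarily derived from the projection theory initiated by Hoeffding (1948).

This article replaces these tools by one observation: given the other two samples, an average over one sample is an average of independent terms, so its variance is immediate. The ingredients are not new. The variance inequality is the device behind sample splitting (Chernozhukov *and others*, 2018; Kennedy, 2022, Section 4.2). Inverting the event that defines a sample quantile, and then bounding a variance at a deterministic shift, is the idea of Ghosh (1971), of whose argument we need only a part. Our telescoping identity for the VUS is in the spirit of von Mises (1947). For known thresholds, our argument reduces to the textbook proof of the theorem of Wilks (1938) for binomial data. The contribution is to arrange these ideas so that the same short argument also covers the other three cases.

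Section 2 states the results, Section 3 works out an example, and Section 4 compares the argument with the established ones. Complete proofs are in the Supplementary Material at the end.

## 2. The proposal

### 2.1 Three-sample empirical likelihood

We observe three independent random samples $y_{d1},\dots,y_{dn_d}$ from $F_d$, $d=1,2,3$, with empirical distribution functions $\widehat F_d$. All limits are taken as $\min\{n_1,n_2,n_3\}\to\infty$. At thresholds $\tau_1,\tau_2$, the observed fractions are

$$
\widehat\theta_1=\widehat F_1(\tau_1),\qquad
\widehat\theta_2=\widehat F_2(\tau_2)-\widehat F_2(\tau_1),\qquad
\widehat\theta_3=1-\widehat F_3(\tau_2).
$$

Place a probability vector $(p_{di})_i$ on each sample. Require the three vectors to give masses $\theta_1,\theta_2,\theta_3\in(0,1)$ to $(-\infty,\tau_1]$, $(\tau_1,\tau_2]$ and $(\tau_2,\infty)$, respectively. The EL statistic $\ell$ is the minimum of $-2\sum_{d,i}\log(n_dp_{di})$ under these constraints. Put

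$$
K(x,p)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}.
$$

On the event that all $\widehat\theta_d$ lie in $(0,1)$, Section A recovers the formula of To *and others*:

$$
\ell(\theta_1,\theta_2,\theta_3;\tau_1,\tau_2)=\sum_{d=1}^3 2n_dK(\widehat\theta_d,\theta_d). \tag{2.1}
$$

On this event $\tau_1<\tau_2$, and each sample has points both inside and outside its interval. Hence the range conditions that those authors place on the thresholds hold. The event will have probability tending to one, so the value assigned to $\ell$ elsewhere is immaterial.

For inference on TCFs we assume $0<\theta_{d0}<1$, and write $s_d=\{\theta_{d0}(1-\theta_{d0})\}^{1/2}$. This assumption is implicit in the original theorems, whose statistic is otherwise almost surely infinite or undefined.

### 2.2 Confidence regions and intervals for the TCFs

Each threshold may be known or estimated:

$$
\tau_1=t_{10}\ \text{ or }\ \tau_1=\widehat t_1=\widehat F_1^{-1}(\theta_{10}),
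\qquad
\tau_2=t_{20}\ \text{ or }\ \tau_2=\widehat t_2=\widehat F_3^{-1}(1-\theta_{30}),
$$

where $\widehat F_d^{-1}(p)=\inf\{t:\widehat F_d(t)\ge p\}$. Conditions are needed only for estimated thresholds. We write $f_d(t)$ for the derivative of $F_d$ at $t$.

**(H1)** If $\tau_1=\widehat t_1$, then $F_1$ is continuous, $F_1$ and $F_2$ are differentiable at $t_{10}$, $f_1(t_{10})>0$, and $n_2/n_1\to\lambda_1<\infty$.

**(H2)** If $\tau_2=\widehat t_2$, then $F_3$ is continuous, $F_3$ and $F_2$ are differentiable at $t_{20}$, $f_3(t_{20})>0$, and $n_2/n_3\to\lambda_3<\infty$.

Set $c_1=0$ if $\tau_1$ is known, and $c_3=0$ if $\tau_2$ is known. Otherwise set, respectively,

$$
c_1=\sqrt{\lambda_1}\,\frac{s_1f_2(t_{10})}{s_2f_1(t_{10})},
\qquad
c_3=\sqrt{\lambda_3}\,\frac{s_3f_2(t_{20})}{s_2f_3(t_{20})}.
$$

**Theorem 1.** *Let $k\in\{0,1,2\}$ be the number of known thresholds, and let $\kappa=1+c_1^2+c_3^2$. Under* (H1) *and* (H2),

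$$
\ell(\theta_{10},\theta_{20},\theta_{30};\tau_1,\tau_2)\stackrel{d}{\longrightarrow}\kappa U+U',
$$

*where $U\sim\chi^2_1$ and $U'\sim\chi^2_k$ are independent, and $\chi^2_0$ is the point mass at zero.*

Section C contains the proof. The three TCF theorems of To *and others* (2023) are the following special cases.

| Their theorem | Thresholds | Conclusion |
|---|---|---|
| 2.1 | $(t_{10},t_{20})$ | $\kappa=1$, so $\ell\stackrel{d}{\to}\chi^2_3$ |
| 2.2 | $(\widehat t_1,\widehat t_2)$ | $w\ell\stackrel{d}{\to}\chi^2_1$, with $w=1/(1+c_1^2+c_3^2)$ |
| 2.4 | $(\widehat t_1,t_{20})$ | $\ell\stackrel{d}{\to}wU+U'$, with $U'\sim\chi^2_1$ and $w=1+c_1^2$ |

In the first row, (H1) and (H2) are vacuous: the distributions may have atoms, and the sample sizes may grow at unrelated rates. In the other rows, they follow from the original assumptions of continuous densities, positive at the thresholds, and sample size ratios with finite non-zero limits. (We read the expression $1-F_3^{-1}(\theta_{30})$ in their Theorem 2.2 as a misprint for $F_3^{-1}(1-\theta_{30})$, in agreement with their definition of $\widehat t_2$.)

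In each case the limit law is continuous. Retaining the values of the free TCFs for which $\ell$ does not exceed its $(1-\alpha)$ quantile therefore gives asymptotic coverage $1-\alpha$.

### 2.3 Confidence intervals for the VUS

Let $h:\mathbb R^3\to[0,1]$ be measurable, non-increasing in its first argument and non-decreasing in its third. The VUS corresponds to $h(x,y,z)=\mathrm I(x<y<z)$. With $n=n_1+n_2+n_3$, put

$$
\gamma_0=\mathbb E\,h(Y_1,Y_2,Y_3),\qquad
\widehat\gamma=\frac1{n_1n_2n_3}\sum_{i,j,r}h(y_{1i},y_{2j},y_{3r}),
$$

and let $\ell(\gamma)=2nK(\widehat\gamma,\gamma)$ when $0<\widehat\gamma<1$. Define

$$
h_1(y)=\mathbb E\,h(y,Y_2,Y_3),\qquad h_2(y)=\mathbb E\,h(Y_1,y,Y_3),\qquad h_3(y)=\mathbb E\,h(Y_1,Y_2,y).
$$

**Theorem 2.** *Suppose that $n_d/n\to\rho_d\in(0,1)$ for $d=1,2,3$, and that $h(Y_1,Y_2,Y_3)$ is not almost surely constant. Then $\sigma^2=\sum_d\mathrm{Var}\{h_d(Y_d)\}/\rho_d$ is finite and positive, and*

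$$
w\,\ell(\gamma_0)\stackrel{d}{\longrightarrow}\chi^2_1,\qquad w=\frac{\gamma_0(1-\gamma_0)}{\sigma^2}\in(0,\infty).
$$

Section D contains the proof. An indicator is non-constant exactly when its mean lies in $(0,1)$. Thus Theorem 2 contains Theorem 2.3 of To *and others* (2023), with no continuity assumption and no added condition on the variance.

## 3. An illustrative example

Take equal sample sizes and normal populations with unit variance and means $-2a,0,2a$, where $a$ is the $0.8$ quantile of $\mathcal N(0,1)$. At thresholds $-a$ and $a$, the TCFs are $(0.8,0.6,0.8)$ and both density ratios equal one. Each estimated threshold therefore adds $0.16/0.24=2/3$ to $\kappa$.

With zero, one and two estimated thresholds, the limits are $\chi^2_3$, $\tfrac53\chi^2_1+\chi^2_1$ (with independent summands) and $\tfrac73\chi^2_1$. In the last case, ignoring the scale would lower the asymptotic coverage of a nominal 95% interval to about 80%.

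## 4. Discussion

Three separate theorems have been reduced to one expansion, formula (C.2) below. Its proof needs no uniform control of an empirical process, because the estimated thresholds are independent of the middle sample. It needs no Bahadur representation either. An outer sample contributes through its observed fraction or through its quantile, never through both, so their joint law is not required. For the VUS, a three-term identity replaces the theory of U-statistics.

We have not seen the supplementary file containing the original proofs. Our comparison is therefore with the established routes described in Section 1, and is not a line-by-line comparison with that file.

**Ties.** The tie-corrected kernel of To *and others* gives weight $1/2$ to $x=y<z$ and to $x<y=z$, and weight $1/6$ to $x=y=z$. It has the required monotonicity, so Theorem 2 applies. Here non-constancy cannot be replaced by $0<\gamma_0<1$. If all three populations are concentrated at the same point, then $\widehat\gamma=\gamma_0=1/6$ and $\ell(\gamma_0)=0$.

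**Estimation of the scale.** By Slutsky's lemma, a consistent estimator can replace $w$ in the scaled $\chi^2_1$ limits. The behaviour of the bootstrap estimators proposed by To *and others* is not part of their theorems and is not studied here.

## Supplementary Material

### A. Derivation of (2.1)

The optimization separates over the samples. Suppose that a sample has size $m$, and that $j$ of its points, $0<j<m$, must carry total mass $\theta$. The arithmetic–geometric mean inequality, applied to these points and to the remaining ones, gives

$$
\prod_{i=1}^m(mp_i)\le\Big(\frac{\theta}{j/m}\Big)^{j}\Big(\frac{1-\theta}{1-j/m}\Big)^{m-j}.
$$

Equality holds when the weights are constant on each group. Minus twice the logarithm of the right side is $2mK(j/m,\theta)$. $\square$

### B. A variance inequality and two lemmas

Let $P_d$ be the law of $Y_d$ and $\widehat P_d$ the empirical law of sample $d$. Write $Pg=\int g\,dP$ and $G_dg=\sqrt{n_d}\,(\widehat P_d-P_d)g$.

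Let $g$ be a function with $|g|\le1$ that may depend on the two samples other than the $d$-th. Given those samples, $G_dg$ has mean zero and variance $P_dg^2-(P_dg)^2$. Hence

$$
\mathbb E\,(G_dg)^2\le \mathbb E\,P_dg^2. \tag{B.1}
$$

**Lemma 1.** *Let $F_d$ be differentiable at $t$. Let $\tau$ be deterministic, or a function of the samples other than the $d$-th, with $\sqrt{n_d}\,(\tau-t)=O_p(1)$. Then*

$$
\sqrt{n_d}\,\{\widehat F_d(\tau)-\widehat F_d(t)\}=f_d(t)\sqrt{n_d}\,(\tau-t)+o_p(1).
$$

*Proof.* With $g=\mathrm I(\cdot\le\tau)-\mathrm I(\cdot\le t)$, the left side is

$$
G_dg+\sqrt{n_d}\,\{F_d(\tau)-F_d(t)\}.
$$

The variable $P_dg^2=|F_d(\tau)-F_d(t)|$ is bounded and tends to zero in probability, so its mean tends to zero. By (B.1), $G_dg=o_p(1)$. By differentiability, the second term is $\{f_d(t)+o_p(1)\}\sqrt{n_d}\,(\tau-t)$. $\square$

**Lemma 2.** *Let $0<p<1$ and $m\to\infty$, and suppose that $X=\sqrt m\,(\widehat p-p)/\sqrt{p(1-p)}$ is $O_p(1)$. Then $\Pr(0<\widehat p<1)\to1$ and $2mK(\widehat p,p)=X^2+o_p(1)$.*

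*Proof.* We have $\widehat p\to p$ in probability, which gives the first claim. The function $K(\cdot,p)$ and its derivative vanish at $p$, and its second derivative at $x$ is $1/\{x(1-x)\}$. Taylor's formula gives $2mK(\widehat p,p)=X^2\{1+o_p(1)\}$. $\square$

### C. Proof of Theorem 1

*Step 1: one normal variable from each sample.* Put

$$
V_2=\sqrt{n_2}\,\{\widehat F_2(t_{20})-\widehat F_2(t_{10})-\theta_{20}\}/s_2,
$$

$$
V_1=\frac{\sqrt{n_1}}{s_1}\times
\begin{cases}\widehat\theta_1-\theta_{10},&\tau_1\text{ known},\\ f_1(t_{10})(t_{10}-\widehat t_1),&\tau_1\text{ estimated},\end{cases}
$$

$$
V_3=\frac{\sqrt{n_3}}{s_3}\times
\begin{cases}\widehat\theta_3-\theta_{30},&\tau_2\text{ known},\\ f_3(t_{20})(\widehat t_2-t_{20}),&\tau_2\text{ estimated}.\end{cases}
$$

We claim that each $V_d$ tends in law to $\mathcal N(0,1)$. For $V_2$, and for a known threshold, this is the central limit theorem.

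For an estimated threshold, let $(d,t,\widehat t)$ be $(1,t_{10},\widehat t_1)$ or $(3,t_{20},\widehat t_2)$. In both cases $\widehat t=\widehat F_d^{-1}\{F_d(t)\}$ and $s_d^2=F_d(t)\{1-F_d(t)\}$. Fix $x$. By the definition of the quantile, Lemma 1 with $\tau=t+x/\sqrt{n_d}$, and the central limit theorem,

$$
\begin{aligned}
\Pr\{\sqrt{n_d}\,(\widehat t-t)\le x\}
&=\Pr\{\widehat F_d(t+x/\sqrt{n_d})\ge F_d(t)\}\\
&=\Pr\big[\sqrt{n_d}\,\{\widehat F_d(t)-F_d(t)\}+f_d(t)x+o_p(1)\ge0\big]\\
&\longrightarrow\Phi\{f_d(t)x/s_d\},
\end{aligned}
$$

where $\Phi$ is the standard normal distribution function. This proves the claim. Since $V_d$ depends only on sample $d$,

$$
(V_1,V_2,V_3)\stackrel{d}{\longrightarrow}(Z_1,Z_2,Z_3), \tag{C.1}
$$

with $Z_1,Z_2,Z_3$ independent and standard normal.

*Step 2: the three squares.* Let $X_d=\sqrt{n_d}\,(\widehat\theta_d-\theta_{d0})/s_d$. Let $D\subseteq\{1,3\}$ contain $1$ if $\tau_1$ is known, and $3$ if $\tau_2$ is known.

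For $d\in D$, we have $X_d=V_d$. For $d\in\{1,3\}\setminus D$, continuity of $F_d$ means that sample $d$ almost surely has no ties. The jumps of $\widehat F_d$ then equal $1/n_d$, so $|\widehat\theta_d-\theta_{d0}|\le1/n_d$ and $X_d=o_p(1)$.

An estimated threshold does not depend on sample 2. By Step 1 and the finiteness of the corresponding $\lambda_d$, its error is $O_p(n_2^{-1/2})$. Applying Lemma 1 with $d=2$ at each estimated threshold gives

$$
X_2=V_2+c_1V_1+c_3V_3+o_p(1).
$$

All three $X_d$ are thus $O_p(1)$. By Lemma 2, formula (2.1) applies with probability tending to one, and

$$
\ell(\theta_{10},\theta_{20},\theta_{30};\tau_1,\tau_2)=(V_2+c_1V_1+c_3V_3)^2+\sum_{d\in D}V_d^2+o_p(1). \tag{C.2}
$$

By (C.1), this converges in law to $(Z_2+c_1Z_1+c_3Z_3)^2+\sum_{d\in D}Z_d^2$. The first term has law $\kappa\chi^2_1$ and the second has law $\chi^2_k$. They are independent because $c_d=0$ for $d\in D$. $\square$

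### D. Proof of Theorem 2

*Step 1: normality.* Replace the three laws by their empirical versions one at a time:

$$
\begin{aligned}
\widehat\gamma-\gamma_0
&=\big\{(\widehat P_1-P_1)\otimes P_2\otimes P_3
+\widehat P_1\otimes(\widehat P_2-P_2)\otimes P_3
+\widehat P_1\otimes\widehat P_2\otimes(\widehat P_3-P_3)\big\}h\\
&=\sum_{d=1}^3 n_d^{-1/2}\,G_d\widehat h_d .
\end{aligned}
$$

Here

$$
\widehat h_1=h_1,\qquad
\widehat h_2(y)=(\widehat P_1\otimes P_3)\,h(\cdot,y,\cdot),\qquad
\widehat h_3(y)=(\widehat P_1\otimes\widehat P_2)\,h(\cdot,\cdot,y).
$$

The function $\widehat h_d$ does not depend on sample $d$, and $\mathbb E\,\widehat h_d(y)=h_d(y)$.

For fixed $y$, $\widehat h_2(y)$ averages $n_1$ independent variables in $[0,1]$. Likewise, $\widehat h_3(y)$ averages $n_1n_2$ variables in $[0,1]$, any two of which are independent unless they share an observation. The proportion of ordered pairs that share one is at most $1/n_1+1/n_2$. Hence, for every $d$ and $y$,

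$$
\mathbb E\{\widehat h_d(y)-h_d(y)\}^2\le 1/n_1+1/n_2 .
$$

Integrating with respect to $P_d$ and applying (B.1) gives $G_d(\widehat h_d-h_d)=o_p(1)$. The variables $G_dh_d$ are independent, so the central limit theorem yields

$$
\sqrt n\,(\widehat\gamma-\gamma_0)=\sum_{d=1}^3\sqrt{n/n_d}\;G_dh_d+o_p(1)\stackrel{d}{\longrightarrow}\mathcal N(0,\sigma^2). \tag{D.1}
$$

The variance $\sigma^2$ is finite because $h$ is bounded.

*Step 2: positivity.* Suppose that $\sigma^2=0$, so that $h_d(Y_d)=\gamma_0$ almost surely for each $d$. Let $Y_1',Y_3'$ be copies of $Y_1,Y_3$, with all five variables independent. By monotonicity, $h(x,\cdot,\cdot)-h(x',\cdot,\cdot)$ does not change sign for fixed $x,x'$. Therefore

$$
\mathbb E\,|h(Y_1,Y_2,Y_3)-h(Y_1',Y_2,Y_3)|=\mathbb E\,|h_1(Y_1)-h_1(Y_1')|=0 .
$$

The same reasoning applies to the third argument, so $h(Y_1,Y_2,Y_3)=h(Y_1',Y_2,Y_3')$ almost surely. Integrating out $Y_1'$ and $Y_3'$ gives $h(Y_1,Y_2,Y_3)=h_2(Y_2)=\gamma_0$ almost surely, contrary to the hypothesis. Thus $\sigma^2>0$.

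Finally, non-constancy and $0\le h\le 1$ give $0<\gamma_0<1$. By Lemma 2 and (D.1),

$$
w\,\ell(\gamma_0)=n(\widehat\gamma-\gamma_0)^2/\sigma^2+o_p(1)\stackrel{d}{\longrightarrow}\chi^2_1. \qquad\square
$$
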